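# The Oracle Complexity of High-Precision Decomposable Submodular Minimization on Continuous Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much information is needed to minimize, to accuracy $\varepsilon$, a submodular function on $[-1,1]^n$, or a sum of two such functions given by separate oracles. For set functions and for convex functions, a number of calls polynomial in $n$ and $L=\log(1/\varepsilon)$ is enough. We show that this fails on continuous domains, even for analytic functions bounded by one on the complex polydisc of radius two. The lower bounds hold for deterministic algorithms that use exact function values. They also hold for randomized algorithms that use arbitrary oracles for the summands and are charged for each bit received. For large $n$, the complexity in both models is $2^{\Theta(\sqrt{L\log n})}$ when $C\log n\le L\le n^{0.9}$, and $(2L/n^2)^{\Theta(n)}$ when $L\ge n^2$. Between these ranges we determine the exponent up to a factor $O(\sqrt{\log n})$. The upper bounds count oracle information, not running time.

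## 1 Introduction

A function $H$ on the box $[-1,1]^n$ is submodular if $H(x)+H(x')\ge H(x\vee x')+H(x\wedge x')$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. For smooth $H$, this means that $\partial_i\partial_jH\le0$ whenever $i\ne j$. Such functions arise in multi-label image models, in denoising with nonconvex data terms and in mean-field inference. They need not be convex, but they can be minimized globally [2].

In applications the objective is often a sum of simpler terms:

$$\min_{x\in[-1,1]^n}\ \sum_{i=1}^rH_i(x).\tag{1}$$

For set functions, Sesh Kumar, Bach and Pock [1] solve the analogue of (1) using minimization oracles for the summands, and they suggest extending the approach to the setting of [2]. One attraction of such decompositions is high precision. With total variation oracles they converge linearly [3, 4], so the number of calls is polynomial in $n$, $r$ and $\log(1/\varepsilon)$.

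On continuous domains, the known general guarantees are polynomial in $1/\varepsilon$. For Lipschitz functions this cannot be avoided, because every function of one variable is submodular. That obstruction disappears for analytic functions, which in one variable can be minimized with $O(\log(1/\varepsilon))$ evaluations. We ask whether analytic submodular functions can be minimized at a cost polynomial in $n$ and $\log(1/\varepsilon)$, perhaps with sufficiently strong oracles for the summands.

**Problem setting and approach.** Let $\mathcal A_n$ be the class of real submodular functions on $[-1,1]^n$ that extend holomorphically to $\{x\in\mathbb C^n:\|x\|_\infty<2\}$, with modulus at most $1$ there. An $\varepsilon$-minimizer is a point of the box whose value is within $\varepsilon$ of the minimum. We use two worst-case measures, in which computation is free.

- $Q_{\rm eval}(n,\varepsilon)$ is the number of exact evaluations that a deterministic algorithm needs to find an $\varepsilon$-minimizer of $H\in\mathcal A_n$.
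- $Q_{\rm sum}(n,\varepsilon)$ is the number of yes/no questions that a randomized algorithm needs to find, with probability $2/3$, an $\varepsilon$-minimizer of $H_1+H_2$, where $H_1,H_2\in\mathcal A_n$. Each question concerns one summand and is otherwise arbitrary.

The second model covers every oracle for a single summand, since an answer of $b$ bits amounts to $b$ questions. Examples are rounded values, derivatives, proximal points, and global minimizers of $H_i$ plus an arbitrary separable function.

For the lower bounds, we build a nonnegative submodular polynomial that almost vanishes at very many points. The value at each of these points can be changed separately, without losing submodularity, by a perturbation of low degree. For the upper bounds, we run a cutting-plane method on a coarse grid of Taylor models.

**Related work.** Bach [2] gave algorithms polynomial in $n$ and $1/\varepsilon$ for Lipschitz submodular functions. Axelrod, Liu and Sidford [5] use $\tilde O(n/\varepsilon^6)$ evaluations when the $\ell_\infty$-Lipschitz constant is one. Convex functions need only $\mathrm{poly}(n,\log(1/\varepsilon))$ calls [6]. Set functions need $\tilde O(n^2)$ evaluations [7, 8], and there is a deterministic lower bound of $\Omega(n\log n)$ [9]. Recent negative results on boxes concern semidefinite relaxations of submodular quadratics [10], or NP-hardness without a submodularity assumption [11]. We know of no earlier superpolynomial oracle lower bound for analytic submodular functions.

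Several of our ingredients come from elsewhere. Doubling the variables to correct the signs of a diagonally dominant matrix is Gremban's reduction [12]. Fenchel gaps [13] and geometrically decreasing weights [14] have been used to write layered networks as energies. Composing oscillating maps is a standard device in depth separations [15], and exponentially long solution paths of convex problems appear in [16]. Using communication complexity to bound all oracles at once follows Nisan and Segal [17].

**Contributions.** Logarithms are in base two, and $L=\log(1/\varepsilon)$. Define

$$E(n,L)=\begin{cases}\sqrt{L\log(2n^2/L)}&\text{if }L\le n^2,\\ n\log(2L/n^2)&\text{if }L\ge n^2.\end{cases}$$

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds for $n\ge C$ and $L\ge C\log n$. Let $Q$ be either $Q_{\rm eval}(n,\varepsilon)$ or $Q_{\rm sum}(n,\varepsilon)$.*

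1. *Always, $\log Q\le C\,E(n,L)$.*
2. *If $L\le n^{0.9}$ or $L\ge n^2$, then $\log Q\ge c\,E(n,L)$.*
3. *If $n^{0.9}<L<n^2$, then $\log Q\ge c\sqrt L$.*

*The lower bounds hold even for polynomials that are convex in all variables but one.*

Thus the cost is polynomial in $n$ exactly when $1/\varepsilon$ is. At accuracy $n^{-\log n}$ it is already $n^{\Theta(\sqrt{\log n})}$, and at accuracy $2^{-n^2}$ it is $2^{\Theta(n)}$. In particular, no choice of summand oracles solves (1) with $\mathrm{poly}(n,L)$ calls that each return $\mathrm{poly}(n,L)$ bits, even when $r=2$.

## 2 Review of Continuous Submodular Minimization and Other Tools

From now on, $c$ and $C$ are positive absolute constants that may change from line to line. For a polynomial $P$, we write $\|P\|_1$ for the sum of the absolute values of its coefficients.

**Convex extension on a grid.** Let $F$ be submodular on $\{1,\dots,k\}^n$. Let $\mathcal O$ be the set of matrices in $[0,1]^{n\times(k-1)}$ with nonincreasing rows. By [2], there is a convex function $f$ on $\mathcal O$ with $\min f=\min F$ and the following properties.

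Sorting the entries of $w\in\mathcal O$ gives an increasing chain of $n(k-1)+1$ grid points, and $f(w)$ is a convex combination of the values of $F$ on this chain. Let $f_w$ be the affine function whose constant term is $F(1,\dots,1)$ and whose coefficients are the corresponding increments of $F$ along the chain. Then $f_w\le f$ on $\mathcal O$, with equality at $w$.

**Centers of gravity.** A halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume [18].

**Fenchel gaps.** If $g$ is convex and differentiable, with conjugate $g^*$, then $g(h)-hz+g^*(z)\ge0$. Equality holds when $z=g'(h)$.

**Quadrature.** The $p$-point Gauss–Legendre rule on a unit interval has weights that sum to one. Each weight is at least $p^{-2}$, because its reciprocal is a value of $\sum_{i<p}(2i+1)P_i^2$, where $P_i$ are the Legendre polynomials. If the integrand is holomorphic and bounded by $M$ within distance $1/3$ of the interval, the error is at most $CM2^{-p}$ [19, Chapter 19].

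**Set disjointness.** Two parties hold sets $S,S'\subseteq\{1,\dots,N\}$ and share random bits. To decide with probability $2/3$ whether the sets intersect, they must exchange $\Omega(N)$ bits [20].

## 3 Submodular Minimization with Local Polynomial Models

To treat both oracle models together, assume that $H/2\in\mathcal A_n$ and $\varepsilon\le1/2$. Fix a degree $m\ge1$, and put

$$k=\lceil(96n/\varepsilon)^{1/m}\rceil,\qquad \nu=\varepsilon/(12nk).$$

Divide the box into $k^n$ equal closed cells, indexed by $\{1,\dots,k\}^n$. Let $F(z)$ be the minimum of $H$ on cell $z$. If $x$ and $x'$ lie in cells $z$ and $z'$, then $x\vee x'$ and $x\wedge x'$ lie in cells $z\vee z'$ and $z\wedge z'$. Hence $F$ is submodular. A *model* of a cell is a polynomial that is within $\nu$ of $H$ on that cell.

> **Algorithm 1: From cell models to a global minimizer**
>
> 1. Set $\mathcal P=\mathcal O$. Repeat steps 2–4 a total of $\lceil3nk\ln(8/\varepsilon)\rceil$ times.
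> 2. Let $w$ be the centroid of $\mathcal P$. Obtain a model of every cell in the chain of $w$.
> 3. Minimize each model over its cell. Form $\tilde f_w$ like $f_w$, using these minima in place of $F$.
> 4. Replace $\mathcal P$ by $\{w'\in\mathcal P:\tilde f_w(w')\le\tilde f_w(w)\}$.
> 5. Return the point with the smallest model value found.

**Proposition 1.** *Algorithm 1 returns an $\varepsilon$-minimizer of $H$ and uses $O(n^2k^2L)$ models.*

**Proof.** On $\mathcal O$ we have $|\tilde f_w-f_w|\le2nk\nu$. Let $w^*$ minimize $f$, and let $\mathcal O'=w^*+\frac\varepsilon8(\mathcal O-w^*)$. Since $|f|\le2$, convexity gives $f\le\min H+\varepsilon/2$ on $\mathcal O'$.

Either some $\tilde f_w$ is constant, or the final $\mathcal P$ has smaller volume than $\mathcal O'$. In both cases there are an iterate $w$ and a point $w'\in\mathcal O'$ with $\tilde f_w(w)\le\tilde f_w(w')$. Therefore

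$$f(w)\le f(w')+4nk\nu\le\min H+\varepsilon/2+4nk\nu.$$

Some cell in the chain of $w$ has value at most $f(w)$. Choosing the output by model value loses at most $2\nu$ more, so the total error is at most $\varepsilon$. ∎

### 3.1 Single submodular function

Let $x^0$ be the center of a cell and $x$ a point of the cell. The function $\zeta\mapsto H(x^0+\zeta(x-x^0))$ is holomorphic and bounded by $2$ for $|\zeta|\le k$. By Cauchy's estimate, the Taylor polynomial of degree $m$ at $x^0$ has error at most $4k^{-m-1}\le\nu/2$ on the cell.

Now interpolate $H$ in degree $m$ at the points $x^0+\tau\alpha$, where $\alpha\in\mathbb N^n$ and $|\alpha|\le m$. At these points the Taylor remainder is $O(\tau^{m+1})$, while the Lagrange polynomials are $O(\tau^{-m})$ on the cell. The constants depend only on $n$ and $m$. So for small enough $\tau$ the interpolant is a model, and

$$Q_{\rm eval}(n,\varepsilon)\le Cn^2k^2L\binom{n+m}{m}.\tag{2}$$

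### 3.2 Sum of submodular functions

Let $H=H_1+H_2$. Every Taylor coefficient of $H_i$ at $x^0$ has modulus at most one. We obtain a model by asking for each coefficient of degree at most $m$ to accuracy $\nu/\big(4\binom{n+m}m\big)$. Together with (2), this shows that in both oracle models

$$\log Q\le C\Big(\log n+\log(2L)+\frac Lm+\log\binom{n+m}m\Big).\tag{3}$$

**Proof of Theorem 1, part 1.** Suppose $L\le n^2$, and take $m=\big\lceil\sqrt{L/\log(2n^2/L)}\,\big\rceil\le n$. Then $L/m\le E$, and $\log\binom{n+m}m\le m\log(2en/m)\le CE$ because $L\ge\log n$.

Suppose $L\ge n^2$, and take $m=\lceil L/n\rceil\ge n$. Then $L/m\le n\le E$, and $\log\binom{n+m}m\le n\log(2em/n)\le CE$.

In both cases $\log n+\log(2L)\le CE$, so (3) gives the claim. ∎

## 4 Lower Bounds

We first show how to turn a layered computation into a hard family of submodular polynomials. We then construct two such computations.

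### 4.1 Two polynomial constructions

The first polynomial restores submodularity far from the diagonal and is small close to it. For $x\in\mathbb R^n$, write $\operatorname{osc}(x)=\max_ix_i-\min_ix_i$.

**Proposition 2.** *Let $n\ge3$ and let $q\ge6$ be even. There is a polynomial $W$ of degree $q+2$ that depends only on the differences $x_i-x_j$, has $\|W\|_1\le n^3C^q$, and satisfies, on $\mathbb R^n$,*

$$0\le W(x)\le n^3\big(16\operatorname{osc}(x)\big)^{q+2},\qquad \partial_i\partial_jW(x)\le-\operatorname{osc}(x)^q\quad(i\ne j).$$

**Proof.** In three variables, let

$$V=\sum_{\rm cyclic}\Big[\big(8(x_1-x_2)\big)^{q+2}-(x_1+x_2-2x_3)^{q+2}\Big].$$

Then $0\le V\le3(8\operatorname{osc})^{q+2}$. Put $\alpha=x_1-x_2$ and $\beta=x_1+x_2-2x_3$. Differentiation gives

$$\frac{\partial_1\partial_2V}{(q+2)(q+1)}=-64(8\alpha)^q-\beta^q+2\Big(\frac{3\alpha-\beta}2\Big)^q+2\Big(\frac{3\alpha+\beta}2\Big)^q.$$

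We have $(3|\alpha|+|\beta|)/2\le\max(6|\alpha|,2|\beta|/3)$ and $4(2/3)^q\le1/2$. So the right side is at most $-60(8\alpha)^q-\beta^q/2$. The oscillation of the triple is at most $\max(|\alpha|,|\beta|)$, hence $\partial_1\partial_2V\le-\operatorname{osc}^q$. By symmetry this holds for every pair.

Let $W$ be $2^q$ times the sum of $V$ over all triples of coordinates. Every pair belongs to a triple of oscillation at least $\operatorname{osc}(x)/2$, and the bounds follow. ∎

The second polynomial lies above a given function everywhere and is very close to it near zero.

**Proposition 3.** *Let $R\ge1$. Let $I$ be holomorphic on a neighborhood of $|z|\le2R$, real at real points, with $|I|\le M$ on that disc. Let $S:\mathbb R\to\mathbb R$ satisfy $|S-I|\le e_0$ on $[-R,R]$, and $S(z)\le M(z/R)^2$ for $|z|\ge R$. For every even $q\ge4$ there is a polynomial $\pi$ of degree $q$, with $\|\pi\|_1\le5M+e_0$, such that*

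$$\pi\ge S\ \text{ and }\ \pi''\ge-4M/R^2\ \text{ on }\mathbb R,\qquad \pi-S\le4M(z/R)^q+2e_0\ \text{ on }[-R,R].$$

**Proof.** Let $J$ be the Taylor polynomial of $I$ at zero of degree $q-1$. The $i$th Taylor coefficient has modulus at most $M(2R)^{-i}$. Set $\pi=J+3M(z/R)^q+e_0$ and $r=|z|/R$.

For $r\le1$ we have $|I-J|\le Mr^q$, which gives both bounds on $\pi-S$. For $r\ge1$ we have $|J|\le2Mr^q$, so $\pi\ge Mr^q\ge S$. Finally, $|J''|\le4MR^{-2}\max(1,r)^{q-2}$, and for $r\ge1$ the second derivative of $3M(z/R)^q$ exceeds this bound. ∎

### 4.2 From circuits to submodular functions

A *circuit* has real variables $z_0,\dots,z_d$, divided into nonempty layers $0,\dots,\Delta$. Layer $0$ is $\{z_0\}$, and $y$ denotes the variables of the last layer. The circuit has polynomial *gates* $\Gamma_1,\dots,\Gamma_\Delta$, *states* $\zeta^1,\dots,\zeta^N\in\mathbb R^{d+1}$, and polynomial *detectors* $\phi_1(y),\dots,\phi_N(y)$. For some numbers $A,\rho,U\ge2$, an even integer $q\ge6$ and an integer $1\le\kappa\le q$, we require the following.

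- **(a)** Each $\Gamma_k$ is nonnegative and involves only layers $0,\dots,k$. It has degree at most $q$, and $\|\Gamma_k\|_1\le A^q$.
- **(b)** The mixed second derivatives of $\Gamma_k$ are constant. They vanish when both variables are in layer $k$, and $\sum_{j\ne i}|\partial_i\partial_j\Gamma_k|\le A$ for each $i$. Also $\partial_i^2\Gamma_k\ge1$ if $z_i$ is in layer $k$, and $\partial_i^2\Gamma_k\ge-A$ otherwise.
- **(c)** Each state has $\|\zeta^a\|_\infty\le A$, and its last layer $y^a$ has $\|y^a\|_\infty\le2$. For all $k$, $\Gamma_k(\zeta^a)\le U^{-60}$.
- **(d)** Each $\phi_a$ is nonnegative and has degree at most $\kappa$. Moreover $\phi_a(y^a)\ge1$ and $\sum_{a'\ne a}\phi_{a'}(y^a)\le1/6$.
- **(e)** The numbers $d$, $A^\Delta$, $\rho^\kappa$ and $\sum_a\|\phi_a\|_1$ are at most $U$, and $\rho^{-q}\le U^{-60}$.

**Proposition 4.** *Given a circuit, there are a polynomial $H^0\ge0$ in $2d+1$ variables, a linear map $x\mapsto y(x)$, points $x^1,\dots,x^N$ of the box and a number $\gamma\ge U^{-35}$ with the following properties.*

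1. *$y(x^a)=y^a$ and $H^0(x^a)\le\gamma/4$ for every $a$.*
2. *For every $\theta\in[-3,3]^N$, the polynomial*
$$H^\theta(x)=H^0(x)+\gamma\sum_a\theta_a\phi_a(y(x))$$
*is submodular, is convex in all variables but one, and has modulus at most $U^{Cq}$ on the polydisc of radius two.*

**Proof.** *Step 1: diagonal dominance.* Let $\Lambda=16A$ and $\lambda_k=\Lambda^{-k-1}$. Write $k(j)$ for the layer of $z_j$. Set

$$s_j=\lambda_{k(j)}z_j,\qquad G(s)=\sum_k\lambda_k^2\,\Gamma_k(z)\ge0.$$

Gate $k$ contributes $\Lambda^{-(k-k(i))-(k-k(j))}\partial_i\partial_j\Gamma_k$ to the second derivative $G_{ij}$. By (b), the entries $G_{ij}$ with $i\ne j$ are constant, and for $i\ge1$,

$$\sum_{j\ne i}|G_{ij}|\le\frac A\Lambda+\frac A{\Lambda-1}\le\frac3{16},\qquad G_{ii}\ge1-\frac A{\Lambda^2-1}\ge\frac{15}{16}.$$

*Step 2: doubling.* Take the variables $x=(t,u_1,v_1,\dots,u_d,v_d)$, and substitute

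$$s_0=m_0=t,\qquad s_j=\frac{v_j-u_j}2,\qquad m_j=\frac{v_j+u_j}2\quad(j\ge1).$$

Define

$$K(m)=\frac12\sum_{0\le i<j\le d}\Big(|G_{ij}|+\frac1{4d}\Big)(m_i-m_j)^2.$$

Consider $G(s)+K(m)$ as a function of $x$. Its mixed derivative in $u_j,v_j$ is

$$\tfrac14(K_{jj}-G_{jj})\le\tfrac14\big(\tfrac7{16}-\tfrac{15}{16}\big)=-\tfrac18.$$

For variables with different indices $i,j\ge1$, the mixed derivative is $(K_{ij}\pm G_{ij})/4$. For $t$ and a variable of index $j$, it is $(K_{0j}\pm G_{0j})/2$. Thus every mixed derivative is at most $-\mu$, where $\mu=1/(16d)$.

*Step 3: room for the detectors.* Let $\lambda=\lambda_\Delta$, so that $y_j(x)=(v_j-u_j)/(2\lambda)$ in the last layer. Let $x'$ consist of $t$ and the pairs $u_j,v_j$ of the last layer. With $W$ from Proposition 2, define

$$H^0=G(s)+K(m)+\frac{\mu\lambda^2}{(64\rho)^q}\,W(x'/\lambda),\qquad \gamma=\frac{\mu\lambda^2}{\kappa^2U(64\rho)^\kappa}.$$

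All three terms of $H^0$ are nonnegative. By (e), we have $\mu\ge U^{-5}$, $\lambda\ge U^{-10}$ and $\kappa^2(64\rho)^\kappa\le U^9$. So $\gamma\ge U^{-35}$.

Put $r=\operatorname{osc}(x')/\lambda$, so that $\|y(x)\|_\infty\le r$. The detector term depends only on $x'$. Each of its second derivatives has modulus at most

$$\frac{\gamma}{4\lambda^2}\cdot3U\kappa^2\max(1,r)^\kappa\le\mu\Big(\frac{\max(1,r)}{64\rho}\Big)^\kappa\le\mu+\mu\Big(\frac r{64\rho}\Big)^q.$$

For a mixed derivative, Step 2 compensates for the first term on the right, and Proposition 2 compensates for the second. Hence $H^\theta$ is submodular.

To check convexity, freeze the argument $s_0$ of $G$. The mixed derivatives remain nonpositive, and the function is now unchanged when a constant is added to all coordinates of $x$. Its Hessian is therefore a graph Laplacian, which is positive semidefinite. It follows that $H^\theta$ is convex in $(u,v)$ for each fixed $t$.

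*Step 4: values.* Let $s$ correspond to the state $\zeta^a$. Define $x^a$ by $t=s_0$, $u_j=t-s_j$ and $v_j=t+s_j$. All $|s_j|$ are at most $1/16$, so $x^a$ lies in the box. At $x^a$ we have $K=0$ and $r\le4$. Therefore

$$H^0(x^a)\le U^{-60}+\mu(3d)^3\,64^2\rho^{-q}\le U^{-45}\le\gamma/4.$$

On the polydisc, the arguments of $\Gamma_k$, $W$ and $\phi_a$ have modulus at most $2/\lambda\le U^{11}$. The bounds on their degrees and coefficients give $|H^\theta|\le U^{Cq}$. ∎

**Proposition 5.** *Given a circuit, suppose that $n\ge2d+1$ and $L\ge Cq\log U$, with $C$ large enough. Then*

$$Q_{\rm eval}(n,\varepsilon)\ge N-1,\qquad Q_{\rm sum}(n,\varepsilon)\ge cN-C.\tag{4}$$

**Proof.** After dividing by $U^{Cq}$ and adding unused variables, every $H^\theta$ belongs to $\mathcal A_n$. So it suffices to prove (4) for the unscaled functions at accuracy $\gamma/4$.

*Exact evaluations.* Run a deterministic algorithm on $H^0$, and suppose it makes at most $N-2$ evaluations. Require $\sum_a\theta_a\phi_a$ to vanish at the queried points and at the output $\hat x$. These are at most $N-1$ homogeneous linear equations, so they have a nonzero solution $\theta$. Scale it so that $\|\theta\|_\infty=1$ and $\theta_a=-1$ for some $a$.

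On $H^\theta$ the algorithm sees the same answers and returns $\hat x$, where $H^\theta(\hat x)=H^0(\hat x)\ge0$. But (d) gives $H^\theta(x^a)\le\gamma/4-5\gamma/6<-\gamma/4$. The algorithm therefore fails.

*Arbitrary summand oracles.* Given $S,S'\subseteq\{1,\dots,N\}$, set $\theta_a=-1$ for $a\in S$ and $\theta_a=3$ otherwise. Define $\theta'$ from $S'$ in the same way. Then $\theta_a+\theta'_a$ equals $-2$ on $S\cap S'$ and lies in $[2,6]$ elsewhere.

Two parties holding $S$ and $S'$ can simulate an algorithm on $H^\theta+H^{\theta'}$. They use shared random bits, and the owner of the relevant summand announces each answer. Both then know the output $\hat x$.

If $a\in S\cap S'$, the value of the sum at $x^a$ is at most $\gamma/2-2\gamma+\gamma=-\gamma/2$. So with probability $2/3$ the value at $\hat x$ is negative. Since $H^0\ge0$ and the detectors are nonnegative, this forces

$$\sum_{a\in S\cap S'}\phi_a(y(\hat x))>\sum_{a\notin S\cap S'}\phi_a(y(\hat x)).$$

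The parties draw three indices with probabilities proportional to $\phi_a(y(\hat x))$, unless all these weights vanish. They use six bits to test whether one of the indices lies in both sets. If the sets intersect, this finds a common element with probability at least $\frac23\cdot\frac78$. Two repetitions solve set disjointness, so $2(Q_{\rm sum}+6)\ge cN$. ∎

### 4.3 Circuits with few variables

Each stage of the first circuit applies a Chebyshev polynomial, which multiplies the number of states.

**Proposition 6.** *Let $b\ge25$ be odd and let $\ell\ge1$. If $n\ge6\ell$ and $L\ge C(b\ell)^2$, then (4) holds with $N\ge(b/4)^\ell$.*

**Proof.** Let $T_b$ be the Chebyshev polynomial of degree $b$. It satisfies $\|T_b\|_1\le3^b$ and, since $b$ is odd, $T_b'\ge-b^2$ on $\mathbb R$. Put

$$\tau=20^{-b},\qquad g(h)=\frac{h^2}2+\tau\int_0^hT_b.$$

Then $g''\ge1/2$ and $g(0)=g'(0)=0$, so $g^*(z)\le z^2$.

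For complex $|h|\le6$ we have $\tau|T_b(h)|<1$. By Rouché's theorem, for $|z|<5$ the equation $g'(h)=z$ has exactly one root in $|h|<6$. This root is holomorphic in $z$ and real for real $z$. Thus $g^*(z)=hz-g(h)$ extends holomorphically, with modulus at most $48$ on $|z|\le4$. Apply Proposition 3 with $S=I=g^*$ and $R=2$. It gives a polynomial $\pi\ge g^*$ of degree $q$, with $\pi''\ge-48$ on $\mathbb R$ and $\pi-g^*\le192\cdot2^{-q}$ on $[-1,1]$.

*Gates.* The variables $\xi_1=z_0,h_1,\xi_2,h_2,\dots,\xi_\ell,h_\ell$ form one layer each, in this order. The last layer is $y_1,\dots,y_\ell$. The gates for $h_j$, for $\xi_{j+1}$ and for $y$ are, respectively,

$$2\big[g(h_j)-h_j\xi_j+\pi(\xi_j)\big],\qquad\Big(\xi_{j+1}-\frac{\xi_j-h_j}\tau\Big)^2,\qquad\sum_j(y_j-h_j)^2.$$

For $q>b$, conditions (a) and (b) hold with $A=500^b$. Here $d=3\ell-1$ and $\Delta=2\ell$.

*States.* Start from the constant $\xi_{\ell+1}=0$ and work backwards. Given $|\xi_{j+1}|\le3/4$, choose $h_j\in[-1/2,1/2]$ with $T_b(h_j)=\xi_{j+1}$. Then put

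$$\xi_j=h_j+\tau\xi_{j+1}=g'(h_j),\qquad y_j=h_j.$$

Again $|\xi_j|\le3/4$. From $T_b(\cos\vartheta)=\cos b\vartheta$, there are at least $b/3-2\ge b/4$ choices of $h_j$, and each has $|T_b'(h_j)|\ge1$. Hence $(b/4)^\ell\le N\le b^\ell$. At each state the square gates vanish, and the other gates are at most $384\cdot2^{-q}$.

*Detectors.* For the state with values $h_j^a$, define the polynomial

$$\phi_a(y)=\prod_{j=1}^\ell\bigg(\frac{T_b(y_j)-T_b(h_j^a)}{y_j-h_j^a}\bigg)^2.$$

At its own state it equals $\prod_jT_b'(h_j^a)^2\ge1$. For another state, take the largest $j$ at which the values of $h_j$ differ. The two states share $\xi_{j+1}$, so the $j$th factor vanishes. This proves (d) with $\kappa=2b\ell$.

Finally, take $\rho=2$ and $U=2^{Cb\ell}$, which gives the first four bounds in (e). Choosing $q$ to be a large enough even multiple of $b\ell$ gives the rest of (e) and (c). Then $q\log U\le C(b\ell)^2$, and Proposition 5 applies. ∎

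### 4.4 Wider circuits in high dimension

When $n$ is large compared with $L$, we want each stage to multiply the number of states by $n^c$ while keeping the degree small. To do so we place many quartic units side by side. The sum of their conjugates approximates an integral, and this integral is close to a polynomial of low degree on a long interval.

**Proposition 7.** *Let $n\ge C$, and let $D$ be an integer with $1\le D\le n^{0.45}$. If $L\ge CD^2\log n$, then (4) holds with $N\ge n^{D/200}$.*

**Proof.** Put

$$B=\lfloor n^{1/60}\rfloor,\quad Z=2B^3,\quad\sigma=4ZB,\quad q=C_0D,\quad p=q\lceil\log B\rceil.$$

The even constant $C_0$ is fixed at the end of the proof. Until then the constants $C$ do not depend on it, and $n$ is large in terms of $C_0$.

*An almost polynomial sum.* Let $g(h)=h^2/2+h^4/4$, and let $\psi(z)$ be the real root of $h+h^3=z$. The critical values of $h+h^3$ are $\pm2i/\sqrt{27}$. So $\psi$ extends holomorphically to the plane minus the rays $\{iy:|y|\ge2/\sqrt{27}\}$, and $|\psi(z)|\le C(1+|z|)^{1/3}$ there.

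The conjugate $g^*=\psi^2/2+3\psi^4/4$ extends to the same domain. So does its primitive $\Psi$, which is a polynomial of degree seven in $\psi$. They satisfy $|g^*|\le C(1+|z|)^2$ and $|\Psi|\le C(1+|z|)^3$.

Place the $p$-point Gauss–Legendre rule on each unit interval of $[-\sigma,\sigma]$ with integer endpoints. Call the nodes $\alpha$ and the weights $\omega_\alpha$. For real $z$, define

$$S(z)=\sum_\alpha\omega_\alpha\,g^*(z-\alpha),\qquad I(z)=\int_{-\sigma}^\sigma g^*(z-\alpha)\,d\alpha=\Psi(z+\sigma)-\Psi(z-\sigma).$$

The last expression is holomorphic for $|z|<\sigma$, with modulus at most $C\sigma^3$. Since $2/\sqrt{27}>1/3$, the quadrature bound gives $|S-I|\le C\sigma^32^{-p}$ on $[-\sigma/4,\sigma/4]$. Outside this interval, $S(z)\le C\sigma z^2$.

Apply Proposition 3 with $R=\sigma/4=ZB$ and $M=C\sigma^3$. We obtain a polynomial $\pi\ge S$ of degree $q$ with

$$\pi''\ge-C\sigma\ \text{ on }\mathbb R,\qquad\pi-S\le C\sigma^3B^{-q}\ \text{ on }[-Z,Z].\tag{5}$$

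*A map with $B$ branches.* Let $\beta(z)=\frac12[\psi(z+2)-\psi(z-2)]$. Since $\psi(2)=1$ and $\psi'=1/(1+3\psi^2)$, we have

$$\beta(0)=1,\qquad0<\beta\le2,\qquad\beta(z)\le C|z|^{-2/3}.$$

Let $r_0$ be the smallest positive number with $\beta(r_0)=1/4$. Fix a node $\alpha_0\in(0,1)$. For $i=1,\dots,B$, put $c_i=\alpha_0+iB^2$ and $J_i=[c_i,c_i+r_0]\subseteq[0,Z]$. The points $c_i\pm2$ are nodes. For $z\in J_i$,

$$\beta(z-c_i)\ge\tfrac14,\qquad\beta(z-c_{i'})\le CB^{-4/3}\quad(i'\ne i).\tag{6}$$

Define $\Phi(z)=2Z\big(\sum_i\beta(z-c_i)-\frac12\big)$. Then $\Phi(c_i)\ge Z$, and (6) gives $\Phi(c_i+r_0)\le0$. So $\Phi(J_i)\supseteq[0,Z]$ for every $i$.

*Gates.* The circuit has $D$ stages, starting from $\xi_1=z_0$. Stage $j$ has a layer of variables $h_{j,\alpha}$, one for each node. Its gate is

$$p^2\Big[\sum_\alpha\omega_\alpha\big(g(h_{j,\alpha})-h_{j,\alpha}(\xi_j-\alpha)\big)+\pi(\xi_j)\Big]\ \ge\ p^2\big[\pi(\xi_j)-S(\xi_j)\big]\ \ge\ 0.\tag{7}$$

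The first inequality is an equality when $h_{j,\alpha}=\psi(\xi_j-\alpha)$ for all $\alpha$. The second derivative of the gate in $h_{j,\alpha}$ is at least $p^2\omega_\alpha\ge1$.

Write $f_{j,i}$ for the linear form $\frac12(h_{j,c_i-2}-h_{j,c_i+2})$. For $j<D$, the next layer is the single variable $\xi_{j+1}$. The last layer consists of variables $y_{j,i}$ for $j\le D$ and $i\le B$. The gates of these layers are

$$\Big(\xi_{j+1}-2Z\Big(\sum_if_{j,i}-\frac12\Big)\Big)^2\qquad\text{and}\qquad\sum_{j,i}(y_{j,i}-f_{j,i})^2.$$

Thus $\Delta=2D$ and $d\le D(2\sigma p+B+1)\le CC_0\,n^{0.9+1/15}\log n$. For large $n$ this gives $2d+1\le n$. In particular $\sigma,p\le n$, so (a) and (b) hold with $A=n^C$.

*States.* Choose greedily a code $\mathcal C\subseteq\{1,\dots,B\}^D$ with pairwise Hamming distances at least $D/2$. Each chosen word excludes at most $2^DB^{D/2}$ words. Hence $N=|\mathcal C|\ge(\sqrt B/2)^D\ge n^{D/200}$.

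For $a\in\mathcal C$, pick $\xi_D\in J_{a_D}$. Then, going backwards, pick $\xi_j\in J_{a_j}$ with $\Phi(\xi_j)=\xi_{j+1}$. Set $h_{j,\alpha}=\psi(\xi_j-\alpha)$ and $y_{j,i}=\beta(\xi_j-c_i)$. All coordinates have modulus at most $2\sigma$, and $0<y_{j,i}\le2$. The square gates vanish. By (5), the gates (7) are at most $n^CB^{-q}$.

*Detectors.* Let $\phi_a(y)=\prod_j(4y_{j,a_j})^2$, of degree $\kappa=2D$. By (6), $\phi_a(y^a)\ge1$ and $\sum_{i\ne a_j}(4y^a_{j,i})^2\le C/B$ for each $j$. Group the other codewords by the set of positions where they differ from $a$. Each such set has at least $D/2$ elements, so

$$\sum_{a'\ne a}\phi_{a'}(y^a)\le2^D\,64^D\,(C/B)^{D/2}\le\tfrac16.$$

Finally, take $\rho=B$ and $U=n^{CD}$, which gives the first four bounds in (e). Fix $C_0$ so large that $n^CB^{-C_0D}\le U^{-60}$. This gives the rest of (e) and (c). Then $q\log U=O(D^2\log n)$, and Proposition 5 applies. ∎

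### 4.5 Choice of parameters

**Proof of Theorem 1, parts 2 and 3.** There are three cases.

- If $C\log n\le L\le n^{0.9}$, use Proposition 7 with $D=\lfloor c\sqrt{L/\log n}\rfloor\ge1$. Then $\log N\ge c\sqrt{L\log n}\ge cE(n,L)$.
- If $n^{0.9}<L<n^2$, use Proposition 6 with $b=25$ and $\ell=\lfloor c\sqrt L\rfloor$. Then $\log N\ge c\sqrt L$.
- If $L\ge n^2$, use Proposition 6 with $\ell=\lfloor cn\rfloor$ and an odd $b$ between $25\sqrt L/n$ and $27\sqrt L/n$. Then $\log N\ge\ell\log(6\sqrt L/n)\ge cE(n,L)$.

In each case $N$ is large when $n$ is, so (4) gives $\log Q\ge\frac12\log N$. By Proposition 4, the hard instances are polynomials that are convex in all variables but one. ∎

## 5 Conclusion

Decomposition methods for submodular set functions reach high precision with polynomially many oracle calls. On continuous domains, no method whose oracle answers have polynomial length can do the same for all of $\mathcal A_n$, even with two summands. This does not rule out extensions of [1] with rates polynomial in $1/\varepsilon$, or faster methods for narrower classes.

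We leave three points open:

- For $n^{0.9}<L<n^2$, our bounds on $\log Q$ differ by a factor of up to $O(\sqrt{\log n})$.
- Our randomized lower bound charges for bits, so it does not cover randomized algorithms that receive exact real values.
- Algorithm 1 minimizes local polynomials without regard to running time. We do not know how closely an efficient algorithm can approach its oracle bound.
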